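# Ski-Rental Bounds Are Not Tight for Dynamic Speed Scaling with Sleep State

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online scheduling of jobs with deadlines on a processor that uses power $s^\alpha+g$ at speed $s$ and has a sleep state with wake-up energy $L$, where $g,L>0$. The algorithm SqOA of Kumar and Shannigrahi has the guarantee $\max\{4,\,2+(2-1/\alpha)^\alpha2^{\alpha-1}\}$. We determine how far the constant 4 can be lowered. For every $\alpha>1$, the optimal deterministic competitive ratio is strictly larger than the ski-rental bound 2. As $\alpha\to1$, it equals
$$2+(1+o(1))\,\frac{\alpha-1}{2e}\,2^{-1/(\alpha-1)}.$$
The optimal randomized ratio against an oblivious adversary is strictly larger than $e/(e-1)$ for every $\alpha>1$, and the excess is $(1-1/e)^{(1+o(1))/(\alpha-1)}$ as $\alpha\to1$.

**Keywords:** Speed scaling, power-down, online algorithm, lower bound

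## 1 Introduction

A processor can save energy by running slowly or by going to sleep. The two methods compete, since slow work keeps the processor awake. This paper shows that an online algorithm pays a price for combining them.

Speed scaling was introduced by Yao, Demers and Shenker [11]. Each job $j$ has a release time $r_j$, a deadline $d_j>r_j$ and a positive volume. It must be processed within its *window* $[r_j,d_j]$, and it may be preempted. Speed $s$ requires power $s^\alpha$, where $\alpha>1$. An online algorithm learns of a job at its release. It is *$c$-competitive* if its energy is at most $c$ times that of an optimal offline schedule OPT, plus a constant. For randomized algorithms we use expected energy and an oblivious adversary. Our upper bounds need no additive constant.

Bansal, Kimbrel and Pruhs [2] proved that the algorithm Optimal Available (OA) of [11] is $\alpha^\alpha$-competitive. Bansal, Chan, Katz and Pruhs [1] introduced the faster variant qOA and proved the lower bound $e^{\alpha-1}/\alpha$.

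Deciding when an idle processor should sleep is the ski-rental problem. Its optimal ratio is 2 for deterministic algorithms and $c_0:=e/(e-1)$ for randomized ones [7, 8].

### 1.1 Our contribution

Irani, Shukla and Gupta [6] combined the two problems. An active processor uses power $s^\alpha+g$, even when $s=0$. A sleeping processor uses no power and does no work, and each wake-up costs $L$. Throughout, $g,L>0$. The processor starts asleep, and energy is counted until it falls asleep for good.

Irani et al. gave the first competitive algorithm. Han, Lam, Lee, To and Wong [5] obtained the ratio $\max\{4,2+\alpha^\alpha\}$ with their algorithm SOA. Kumar and Shannigrahi [9] joined the sleep rule of SOA to the speed rule of qOA, which gives SqOA and the bound in the abstract. Neither bound goes below 4, although speed scaling alone becomes trivial as $\alpha\to1$.

As far as we know, the only earlier lower bounds for this model are those inherited from its two components. Lower bounds above 2 are known in a different model, with two fixed-speed machines: 2.06 by Chen et al. [4] and 2.1 by Liang, Iwama and Liao [10].

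One might expect that 4 can be replaced by 2, at least for $\alpha$ near 1. We show that it cannot, and we find the size of the obstruction. Let $C_{\rm det}(\alpha)$ and $C_{\rm rand}(\alpha)$ be the infima of the achievable deterministic and randomized ratios, and put $\varepsilon=\alpha-1$.

**Theorem 1.** *For every $\alpha>1$, $C_{\rm det}(\alpha)>2$. As $\varepsilon\to0$,*
$$C_{\rm det}(\alpha)=2+(1+o(1))\,\frac{\varepsilon}{2e}\,2^{-1/\varepsilon}.$$

**Theorem 2.** *For every $\alpha>1$, $C_{\rm rand}(\alpha)>c_0$. As $\varepsilon\to0$,*
$$c_0+\Omega\big(\varepsilon^2c_0^{-1/\varepsilon}\big)\le C_{\rm rand}(\alpha)\le c_0+O\big(c_0^{-1/\varepsilon}\big).$$

Theorem 1 improves the inherited bound $\max\{2,e^{\alpha-1}/\alpha\}$ for all $\alpha\le2.67$. For $\alpha\le1.55$ we have $\alpha^\alpha<2$, so the combined problem is then strictly harder than each of its components. The same holds for randomized algorithms when $\alpha\le1.39$.

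On the algorithmic side, the guarantee at $\alpha=1.1$ drops from 4 to less than 2.0001. As a by-product, we also get $C_{\rm det}(\alpha)\le\max\{3,\alpha^\alpha\}$ and $C_{\rm rand}(\alpha)\le\max\{c_0+1,\alpha^\alpha\}$ for all $\alpha>1$.

The idea of the lower bounds is as follows. An algorithm that matches the ski-rental bound cannot afford one extra wake-up. It must therefore finish a small job before it next sleeps, even if the deadline is far away. The adversary then gives OPT a reason to stay awake for a long time, and OPT spreads the job over that time. To halve the job's energy it must stretch the job by a factor $2^{1/\varepsilon}$, which explains the exponential term.

## 2 Lower Bounds

We first fix notation for the whole paper. Measuring energy in units of $L$, time in units of $L/g$ and speed in units of $g^{1/\alpha}$, we may assume $g=L=1$. The *critical speed* $s_*=\varepsilon^{-1/\alpha}$ minimizes the energy per unit of work, $(s^\alpha+1)/s$. The minimum is $\kappa=\alpha s_*^{\varepsilon}$. As $\varepsilon\to0$, we have $s_*\to\infty$ and $\kappa\to1$.

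In this section, the cost of a wake-up is charged when the processor next falls asleep.

A *probe* is a job of volume $\gamma$ with a window of length $\gamma$, where $0<\gamma\le1$ will tend to 0. A *round* consists of the window of a probe, followed by a *gap* in which nothing is released. A *phase* is a sequence of consecutive rounds. Together with its first probe we release one *long job*, of volume $w$ and with a window of length $T$. Our instances consist of many consecutive phases.

Fix a deterministic algorithm and a round, and imagine that nothing more is released. The *nap* of the round is the first moment at which the algorithm falls asleep with the probe completed. Let $\tau$ be the time from the probe's deadline to the nap, with $\tau=0$ if the nap comes earlier. The algorithm is active throughout these $\tau$ time units.

We compare the algorithm with an offline schedule ADV. It serves each probe by adding 1 to its speed during the probe's window. In each gap it either *stays* active, or *sleeps* at cost 1. The probes cost it $O(\gamma)$ per round.

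### 2.1 Deterministic algorithms

**Lemma 1.** *Let $h,\sigma>0$, and put $\ell=1+h$, $c=2+h$ and $\mu=\varepsilon\sigma^\alpha$. Suppose that $\mu\le1$ and*
$$2+\frac{1-\mu}{\ell+\mu}+\alpha\sigma^\alpha\ell\ \ge\ c\,(1+\kappa\sigma\ell),\tag{1}$$
$$2h\big(1+(c\alpha)^{1/\varepsilon}\big)\ \le\ \mu/\alpha.\tag{2}$$
*Then $C_{\rm det}(\alpha)\ge c$.*

*Proof.* Put
$$w=\sigma\ell,\qquad \lambda=\frac1{\ell+\mu},\qquad N=\ell(c\alpha)^{1/\varepsilon},\qquad \Delta=\ell-\frac1\ell\le2h.$$
Let $K$ be a large integer and $T=c(K+\kappa w)+2K$. We may assume that every $\tau$ is finite, since otherwise the algorithm has infinite cost on some instance.

The gap of round $k$ normally has length $\tau_k+\gamma$. A *pause* is a gap that is prolonged until the deadline of the long job has passed and the algorithm is asleep. A pause ends the phase.

Call round $k$ *brief* if $\tau_k<\lambda$ and the long job is unfinished at its nap. Let $m$ be the first round of the phase that is not brief. The phase ends in one of three ways.

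1. If the long job is unfinished at the nap of round $m$, then gap $m$ is a pause.
2. Otherwise, rounds continue until $H=\sum_{k\ge m,\ \tau_k<\ell}\tau_k$ reaches $N$. Then $N\le H<N+\ell$.
3. If neither rule ends the phase within $K$ rounds, then gap $K$ is a pause.

We use two observations. First, a phase of length at least $T$ has length at least $w/s_*$. In such a phase ADV can run the long job at speed $s_*$ from the start, at an additional cost of at most $\kappa w$. We call this the *fallback*.

Second, convexity gives $s^\alpha+1\ge\alpha\sigma^\varepsilon s+1-\mu$ for all $s\ge0$. Hence, in an interval in which the algorithm performs the whole long job and is active for at least $t$ time units, its energy apart from wake-ups is at least
$$\alpha\sigma^\alpha\ell+(1-\mu)t.\tag{3}$$

Let $E$ and $A$ be the costs of the algorithm and of ADV in one phase. We omit from $A$ terms of $O(\gamma)$ per round.

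**Case 1: The phase ends by rule 1.** Here $\tau_m\ge\lambda$. ADV stays in the first $m-1$ gaps, sleeps in the pause and uses the fallback. The algorithm falls asleep at $m$ naps, and once more after finishing the long job. By (3),
$$E-cA\ge\sum_{k<m}\big(1-(\ell+\mu)\tau_k\big)+2+(1-\mu)\tau_m+\alpha\sigma^\alpha\ell-c(1+\kappa w).$$
Each term of the sum is positive, because $\tau_k<\lambda$. The rest is nonnegative by (1).

**Case 2: The phase ends by rule 2.** Suppose first that the phase is longer than $T$. Then ADV sleeps in every gap and uses the fallback, so $E\ge T-2K=c(K+\kappa w)\ge cA$.

Otherwise, ADV stays in exactly the gaps with $\tau_k<\ell$. It runs the long job at speed $w/H$ during the time counted by $H$, at cost $w^\alpha/H^\varepsilon$. For the algorithm, we apply (3) up to the nap of round $m$ and obtain
$$E\ge\sum_k(1+\tau_k)+\alpha\sigma^\alpha\ell-\mu\sum_{k\le m}\tau_k.$$
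As in Case 1, each round $k<m$ contributes $1-(\ell+\mu)\tau_k>0$ to $E-cA$. Apart from the term $-\mu\tau_m$, a round $k\ge m$ contributes
$$1+\tau_k-c\tau_k\ge-\Delta\tau_k\quad\text{if }\tau_k<\ell,\qquad 1+\tau_k-c=\tau_k-\ell\quad\text{if }\tau_k\ge\ell.\tag{4}$$
Since $\mu\le1$, we have $(\tau_m-\ell)^+-\mu\tau_m\ge-\mu\ell$. Also $\alpha\sigma^\alpha-\mu=\sigma^\alpha$. Therefore
$$E-cA\ \ge\ \sigma^\alpha\ell-\frac{cw^\alpha}{N^\varepsilon}-\Delta(N+\ell)\ =\ \ell\Big(\frac\mu\alpha-\Delta\big(1+(c\alpha)^{1/\varepsilon}\big)\Big),$$
which is nonnegative by (2).

**Case 3: The phase ends by rule 3.** ADV uses the fallback. It stays in the gaps $k<K$ with $\tau_k<\ell$ and sleeps in the others. A brief round before the last round contributes $1-\ell\tau_k>0$. By (4), the other rounds before the last contribute at least $-\Delta N$ in total. So $E-cA\ge-\Delta N-c-c\kappa w$, while $E\ge K$.

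The algorithm pays at least 1 in every round. Summing over the phases, and letting ADV fall asleep at the end, we get
$$c\cdot{\rm OPT}\le\big(1+O(\gamma)+O(1/K)\big)\,{\rm ALG}+c.$$
The hidden constants depend only on $\alpha,\sigma,h$. The algorithm's cost ALG grows without bound with the number of phases. Letting $\gamma\to0$ and $K\to\infty$ proves the lemma. $\Box$

*Proof of the lower bounds in Theorem 1.* Fix $\alpha$. As $\sigma,h\to0$, the two sides of (1) tend to 3 and 2. We can thus choose a small $\sigma>0$, and then an $h>0$ small enough for (2). Hence $C_{\rm det}(\alpha)>2$. For example, $\sigma=0.24$ and $h=0.0028$ are admissible for $\alpha=2$.

Now fix $0<\sigma<1$, put $h=\sigma^2\varepsilon2^{-1/\varepsilon}/(2e)$, and let $\varepsilon\to0$. The two sides of (1) tend to $3+\sigma$ and $2+2\sigma$. Since $(c\alpha)^{1/\varepsilon}=(1+o(1))\,e\,2^{1/\varepsilon}$, the two sides of (2) are $(1+o(1))\sigma^2\varepsilon$ and $(1+o(1))\sigma\varepsilon$. Both conditions hold for small $\varepsilon$, and $\sigma$ can be arbitrarily close to 1. $\Box$

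### 2.2 Randomized algorithms

An oblivious adversary cannot see whether the long job is finished, so it pauses at random. We draw the gaps from the usual hard distribution for ski rental.

*Proof of the lower bounds in Theorem 2.* Put
$$w=\frac{\varepsilon e^{-\varepsilon}}{4\alpha c_0}<1,\qquad N=e(\alpha c_0)^{1/\varepsilon}.$$
For each round, draw an independent exponential variable $X$ of mean 1. If $X<1$, the gap is *short* and has length $X$. Otherwise it has length 3.

Let $m$ be the first round of the phase whose gap is not short. With probability $w^\alpha$, this gap is replaced by a pause of length $T+3$, and the phase ends. Otherwise the phase continues until the short gaps after round $m$ have total length at least $N$. Different phases are independent.

We have $\mathbb E\,m=e$ and $\mathbb E[X;X<1]=1-2/e$. By Wald's identity, the number $n$ of rounds in a phase satisfies
$$\mathbb E\,n\le e+\frac{N+1}{1-2/e}=O(N).$$
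Below, $o(1)$ refers to $\gamma\to0$ and $T\to\infty$ with $\alpha$ fixed.

*The cost of ADV.* ADV stays in exactly the short gaps. This costs $1-1/e=1/c_0$ per round in expectation. If the phase has length at most $T$, it has no pause, and ADV runs the long job in the short gaps after round $m$ at cost at most $w^\alpha N^{-\varepsilon}$. Otherwise ADV runs the job at speed 1 from the start of the phase, at cost at most $2w$. The second event has probability at most $w^\alpha+o(1)$. So the cost $A$ of ADV in a phase satisfies
$$\mathbb E\,A\le\mathbb E\,n/c_0+w^\alpha(N^{-\varepsilon}+2w)+o(1).\tag{5}$$

*The cost of the algorithm.* Fix a deterministic algorithm and condition on the earlier phases. In each round, $\tau\in[0,\infty]$ is determined before the gap is drawn. Let $\hat X$ be the minimum of 2 and the gap length. The *basic charge* of the round is $\tau+1$ if $\tau<\hat X$, and $\hat X$ otherwise. It counts only the unit power for being active during part of the gap, and possibly the nap.

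The expected basic charge is $(1-e^{-\tau})+e^{-\tau}=1$ for $\tau\le1$. It is $1+(\tau-1)/e$ for $1<\tau<2$, and it is 1 for $\tau\ge2$. Thus the basic charges of a phase have expected total at least $\mathbb E\,n$.

Let $S$ be the time from the start of the phase until two units after the deadline of probe $m$. Then $S\ge2$ and $\mathbb E\,S=e\gamma+(e-2)+2=e(1+\gamma)$. Condition on $m$ and on the earlier gaps. We claim that the expected cost beyond the basic charges is at least $w^\alpha S^{-\varepsilon}$.

**Case 1: $\tau_m\ge2$.** During the third time unit of gap $m$, the algorithm either stays active or falls asleep. It pays at least 1.

**Case 2: $\tau_m<2$ and the long job is unfinished at the nap.** With probability $w^\alpha$ the gap is a pause, and the algorithm must wake up again to finish the job. It then either falls asleep again before the pause ends, or is active throughout the last time unit of the pause. Either way it pays at least 1, so the expected extra cost is at least $w^\alpha$.

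**Case 3: $\tau_m<2$ and the long job is finished at the nap.** The algorithm has done work $w$ within time $S$. By convexity, the term $s^\alpha$ of the power has cost it at least $w^\alpha S^{-\varepsilon}$.

This proves the claim. By Jensen's inequality and (5), the algorithm's cost $E$ in the phase satisfies
$$\mathbb E\,E-c_0\,\mathbb E\,A\ \ge\ w^\alpha\big(e^{-\varepsilon}-c_0N^{-\varepsilon}-2c_0w\big)-o(1)\ =\ \frac{\varepsilon e^{-\varepsilon}}{2\alpha}\,w^\alpha-o(1).$$
Also $\mathbb E\,A=O(N)$. Taking many phases and applying Yao's principle gives
$$C_{\rm rand}(\alpha)-c_0=\Omega\Big(\frac{\varepsilon e^{-\varepsilon}w^\alpha}{\alpha N}\Big)>0.$$
As $\varepsilon\to0$, we have $w^\alpha=\Theta(\varepsilon)$ and $N=\Theta(c_0^{1/\varepsilon})$. $\Box$

## 3 Algorithms

Let $s_a$ and $s_o$ be the speeds of the online algorithm and of OPT. Let $O$ be the set of times at which OPT is active, and $n_o$ its number of wake-ups. Then
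$${\rm OPT}=n_o+\int_O(s_o^\alpha+1).$$
We write $|Z|$ for the measure of a set $Z$ of times, and $W_Z=\int_Zs_a$. The total volume is $W=\int_Os_o$.

Let $w_a(t,u)$ be the algorithm's pending work at time $t$ with deadline at most $u$, including jobs released at $t$. The current highest density is
$$\rho(t)=\max_{u>t}\frac{w_a(t,u)}{u-t}.$$

All our algorithms work on the pending job with the earliest deadline. Like SOA, they are active and run at speed exactly $\rho$ whenever $\rho\ge s_*$, so they meet all deadlines. We call this *rushing*, and we put $R=\{t:\rho(t)\ge s_*\}$. Lemmas 2 and 3 use only these two rules.

**Lemma 2.** *Let $x\ge s_*$, and let $[t_1,t_2)$ be a maximal interval on which $\rho\ge x$. Every job executed in this interval has deadline at most $t_2$.*

*Proof.* Let $M(t)$ be the largest $u\ge t$ that maximizes $f_t(u)=w_a(t,u)-x(u-t)$. Then $\rho(t)\ge x$ if and only if $M(t)>t$. In particular, $M(t_2)=t_2$.

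Take $t\in[t_1,t_2)$, and let $d$ be the latest deadline at which $\rho(t)$ is attained. The job executed at $t$ has deadline at most $d$. For $u\le d$ we have $f_t(u)\le(\rho(t)-x)(u-t)\le f_t(d)$, so $d\le M(t)$.

It remains to show that $M$ is nondecreasing on $[t_1,t_2]$. Until time $d$ or the next release, $\rho$ and $d$ stay the same, and only work with deadline at most $d$ is done. So $f_t$ changes by an additive constant on $u\ge d$, and $M$ does not change. A release adds a nondecreasing function of $u$ to $f_t$, which cannot decrease its largest maximizer. $\Box$

The next lemma is a local form of the energy bounds for OA and SOA [2, 5]. It charges rushing only to what OPT does at the same times.

**Lemma 3.** *Let $\psi(s)=\max\{\alpha\kappa s,\ \alpha^\alpha s^\alpha\}$. Then*
$$\int_R(s_a^\alpha+1)\le\alpha\kappa W_R+\int_R\big(\psi(s_o)-\alpha\kappa s_o\big).$$

*Proof.* Take $x$ and $[t_1,t_2)$ as in Lemma 2. Just before $t_1$ we have $\rho<x$. So the jobs released before $t_1$ with deadline at most $t_2$ have at most $x(t_2-t_1)$ work left at $t_1$. Every other job executed in the interval has its window inside $[t_1,t_2]$, where OPT must also execute it. Summing over the maximal intervals gives
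$$\int_R(s_a-x)^+\le\int_Rs_o\,\mathbf 1[s_a\ge x].$$
Multiply by $\alpha\varepsilon x^{\varepsilon-1}$ and integrate over $x\ge s_*$. Since $\varepsilon s_*^\alpha=1$ and $\alpha s_*^\varepsilon=\kappa$, we get
$$\int_R(s_a^\alpha+1-\kappa s_a)\le\int_R(\alpha s_os_a^\varepsilon-\kappa s_o).$$
Young's inequality gives $\alpha s_os_a^\varepsilon\le(\alpha^\alpha s_o^\alpha+\varepsilon s_a^\alpha)/\alpha$. Substituting this and multiplying by $\alpha$ yields
$$\int_R(s_a^\alpha+\alpha)\le\alpha\kappa W_R+\int_R(\alpha^\alpha s_o^\alpha-\alpha\kappa s_o).\qquad\Box$$

We bound idle time and wake-ups with the following lemma.

**Lemma 4.** *Let $Z$ be a measurable set of times and $\ell>0$. Suppose that for each $t\in Z$ there is a job $j$ with $d_j\le t$ and $|Z\cap[r_j,t]|\le\ell$. Then $|Z|\le\ell n_o+|Z\cap O|$.*

*Proof.* Let $t\in Z$ lie in a sleep interval of OPT. Then OPT executed the corresponding job $j$ before this interval began. So the interval is not the initial one, its starting point $v$ satisfies $v\ge r_j$, and $|Z\cap[v,t]|\le\ell$. Hence $Z$ misses the initial sleep interval, and has measure at most $\ell$ in each of the other $n_o$. $\Box$

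### 3.1 Algorithm SlowOA

SOA and SqOA never work below the critical speed. To match Lemma 1, our algorithm does its non-urgent work at a speed $\sigma$ close to 1, far below $s_*$. As in [4], new jobs do not reset its sleep timer.

For a maximal rushing interval $[t,v)$, let $b$ be the earliest time such that, at every moment of $[b,v)$, some job with deadline at most $v$ is pending. By Lemma 2, $b\le t$. We call $[b,v)$ the *backlog interval* of $[t,v)$. It is known at time $v$.

SlowOA has parameters $0<\sigma\le s_*$ and $\ell\ge1$. It rushes whenever $\rho\ge s_*$. Subject to this, it acts as follows.

**Case I: The processor is asleep.** Wait until $\rho\ge s_*$. This starts the $i$-th active period with a maximal rushing interval $[t_i,v_i)$. At time $v_i$, compute its backlog interval $[b_i,v_i)$. Let $x_i$ be the work done in period $i-1$ during $[b_i,v_i)$, with $x_1=0$. Put $\beta_i=\min\{\ell,x_i/\sigma\}$ and enter the fast stage.

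**Case II: The processor is in the fast stage.** Run pending work at speed $s_*$, and idle if there is none. After $\sigma\beta_i/s_*$ time units, enter the slow stage.

**Case III: The processor is in the slow stage.** Run pending work at speed $\sigma$, and idle if there is none. The stage lasts $\ell-\beta_i$ time units. After it, fall asleep at the first moment with $\rho<s_*$.

Time spent rushing or idling during a stage counts toward its length.

Let $Z$ be the union of the slow stages, let $U\supseteq R$ be the union of all backlog intervals, and let $B=\sum_i\beta_i$.

**Lemma 5.** *Each of $W_R$, $\sigma B$ and $\sigma|Z\cap U|$ is at most $W_U$, and $W_U\le\int_Us_o$.*

*Proof.* The first bound holds since $R\subseteq U$. The second holds since the numbers $x_i$ count work done in $U$ in different periods. The third holds since work is pending throughout $U$, so that $s_a\ge\sigma$ on $Z\cap U$.

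A job executed in a backlog interval $[b,v)$ has deadline at most $v$, by the earliest-deadline rule. It is released no earlier than $b$, by the minimality of $b$. So OPT executes all of it within $U$. $\Box$

**Lemma 6.** *If SlowOA wakes up $n$ times, then*
$$n+|Z|\le(1+\ell)n_o+(1+1/\ell)|Z\cap O|+B.$$

*Proof.* We check the hypothesis of Lemma 4. Let $t$ lie in slow stage $i$, so that $\beta_i<\ell$. We claim that $|Z\cap[b_i,t_i)|\le\beta_i$.

This is clear for $i=1$. For $i>1$, suppose that $b_i\le v_{i-1}$. Then work is pending throughout both stages of period $i-1$, and
$$x_i\ge\sigma\beta_{i-1}+\sigma(\ell-\beta_{i-1})=\sigma\ell.$$
This contradicts $\beta_i<\ell$. Hence $Z\cap[b_i,t_i)$ lies within slow stage $i-1$. The speed on this set is at least $\sigma$, so its measure is at most $x_i/\sigma=\beta_i$.

Any job $j$ executed in $[t_i,v_i)$ has its window in $[b_i,v_i]$. Thus $d_j\le t$ and $|Z\cap[r_j,t]|\le\beta_i+(\ell-\beta_i)=\ell$. Lemma 4 gives $|Z|\le\ell n_o+|Z\cap O|$. Finally, $|Z|=n\ell-B$, so $n+|Z|=(1+1/\ell)|Z|+B/\ell$. $\Box$

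We also need the following rescaled form of $s^\alpha+1\ge\kappa s$. For $p,q>0$ and $s\ge0$,
$$ps^\alpha+q\ge\kappa\,p^{1/\alpha}q^{\varepsilon/\alpha}s.\tag{6}$$

**Lemma 7.** *Let $\alpha^\alpha<2$, $0<\sigma\le s_*$ and $0<\eta\le1$. Put $\theta=\kappa-\sigma^\varepsilon+(1+\eta)/\sigma$, and suppose that*
$$\theta+\alpha\kappa\le\kappa\,2^{1/\alpha}\eta^{\varepsilon/\alpha},\qquad\theta\le\kappa\,(2-\alpha^\alpha)^{1/\alpha}\eta^{\varepsilon/\alpha}.\tag{7}$$
*Define $\ell>1$ by*
$$\ell-\frac1\ell=\Delta:=\frac{\varepsilon\sigma^\alpha}{\alpha(2\alpha)^{1/\varepsilon}}.$$
*Then SlowOA is $(1+\ell)$-competitive.*

*Proof.* Every active moment lies in $R$, in a fast stage or in a slow stage.

Outside $R$, the slow stages cost at most $|Z|$, plus $\sigma^\varepsilon$ per unit of work. Outside $R$, the fast stages do some amount $y\le\sigma B$ of work, at cost at most
$$s_*^\varepsilon y+\sigma B/s_*\le\sigma^\varepsilon y+(\kappa-\sigma^\varepsilon)\sigma B.$$
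Here we used $\kappa=s_*^\varepsilon+1/s_*$. Together with Lemmas 3 and 6, this gives
$$\begin{aligned}{\rm ALG}\le{}&(1+\ell)n_o+(1+1/\ell)|Z\cap O|+\sigma^\varepsilon W+(\alpha\kappa-\sigma^\varepsilon)W_R\\&+(\kappa-\sigma^\varepsilon+1/\sigma)\,\sigma B+\int_U\big(\psi(s_o)-\alpha\kappa s_o\big).\end{aligned}$$
Since $\eta\le1$, Lemma 5 implies
$$\begin{aligned}(1+1/\ell)|Z\cap O|&\le(1+1/\ell)|O|-\eta\,|(O\cap U)\setminus Z|\\&\le(1+1/\ell)|O|-\eta\,|O\cap U|+\eta W_U/\sigma.\end{aligned}$$
By Lemma 5 again, we may replace each of $W_R$, $\sigma B$ and $W_U$ by $\int_Us_o$, as their coefficients are nonnegative. We obtain
$${\rm ALG}\le(1+\ell)n_o+(1+1/\ell)|O|+\int_{O\setminus U}\sigma^\varepsilon s_o+\int_{O\cap U}\big(\theta s_o+\psi(s_o)-\eta\big).$$

We now bound the two integrands. The choice of $\Delta$ gives $\kappa2^{1/\alpha}\Delta^{\varepsilon/\alpha}=\sigma^\varepsilon$. So (6) yields $\sigma^\varepsilon s\le2s^\alpha+\Delta$.

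By (6), the two conditions in (7) give $(\theta+\alpha\kappa)s\le2s^\alpha+\eta$ and $\theta s\le(2-\alpha^\alpha)s^\alpha+\eta$. Together they say that $\theta s+\psi(s)-\eta\le2s^\alpha$.

Both integrands are therefore at most $2s_o^\alpha+\Delta$. As $1+1/\ell+\Delta=1+\ell\ge2$, we conclude that ${\rm ALG}\le(1+\ell)\,{\rm OPT}$. $\Box$

*Proof of the upper bound in Theorem 1.* Fix $0<\eta\le1$, put $\sigma=1+2\eta$, and let $\varepsilon\to0$. Then $\theta\to(1+\eta)/(1+2\eta)<1$, and the right-hand sides in (7) tend to 2 and 1. So Lemma 7 applies for small $\varepsilon$, and
$$\ell-1=(1+o(1))\frac\Delta2=(1+2\eta+o(1))\,\frac{\varepsilon}{2e}\,2^{-1/\varepsilon}.$$
Since $\eta$ can be arbitrarily small, the theorem follows. $\Box$

For $\alpha=1.1$ we can take $\eta=1$ and $\sigma=3$. Rounded, the conditions (7) read $2.40\le2.55$ and $0.91\le1.22$. Also $\Delta<1.2\cdot10^{-4}$, so the ratio is below 2.0001.

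### 3.2 A randomized algorithm

A *cover* is a finite union $Y$ of bounded intervals of the form $[a,b)$ that meets the window of every job. Its *cost* is $|Y|$ plus its number of components. Building a cover online is a version of ski rental in which requests have time windows.

**Lemma 8.** *A cover can be built online with cost at most $2(n_o+|O|)$. With randomization, a cover can be built online with expected cost at most $c_0(n_o+|O|)$.*

*Proof.* For the first claim, add $[d_j,d_j+1)$ to $Y$ whenever we reach the deadline of a job $j$ whose window is not yet met. The cost is at most $2|Y|$, and Lemma 4 applies to $Y$ with $\ell=1$.

For the second claim, we adapt the exponential rule for ski rental [7] and round with a random offset, as is usual in online primal-dual algorithms [3]. We maintain a continuous nondecreasing function $F$, initially 0, together with
$$G(t)=\max\{1+F(r_j):d_j\le t\},\qquad x(t)=G(t)-F(t).$$
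Here $G=0$ before the first deadline. We set $F'=c_0-x$ while $x>0$, and $F'=0$ while $x=0$. These functions can be computed online. The function $G$ is a nondecreasing right-continuous step function. Moreover $0\le x\le1$, and eventually $x=0$.

Let $Z=\{t:x(t)>0\}$. Take $t\in Z$ and a job $j$ that attains $G(t)$, and put $f=F-F(r_j)$. On $[r_j,t]$ we have $x\le1-f$. Hence $f'\ge c_0-1+f$ on $Z\cap[r_j,t]$, and
$$1>f(t)\ge\frac{e^{|Z\cap[r_j,t]|}-1}{e-1}.$$
So $|Z\cap[r_j,t]|<1$, and Lemma 4 gives $|Z|\le n_o+|O|$.

Choose $\xi$ uniformly from $[0,1)$. Put $t$ in $Y$ if $(F(t),G(t)]$ contains a point of $\xi+\mathbb Z$.

To see that $Y$ meets the window of a job $j$, take the point $z\in\xi+\mathbb Z$ in $(F(r_j),F(r_j)+1]$. Let $t$ be the first time from $r_j$ on with $G(t)\ge z$. Then $t\le d_j$. If $t=r_j$, then $F(t)<z$. Otherwise $F(t)\le G(t^-)<z$. In both cases $t\in Y$.

Finally, $\mathbb E|Y|=\int_Zx$. Each point of $\xi+\mathbb Z$ in $(0,F(\infty)]$ contributes one interval to $Y$. So the expected number of components is at most $F(\infty)=\int_Z(c_0-x)$, and the expected cost is at most $c_0|Z|$. $\Box$

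**Lemma 9.** *Suppose that a cover of expected cost at most $c'(n_o+|O|)$ can be built online. If $c\ge\max\{c',\alpha^\alpha\}$ and $c(c-c')^\varepsilon\ge\alpha^\alpha$, then there is a $c$-competitive algorithm. It is deterministic if the cover is.*

*Proof.* Wake up when $t\in Y$ or $\rho\ge s_*$. While active, run pending work at speed $\max\{s_*,\rho\}$. Fall asleep as soon as nothing is pending and $t\notin Y$.

We claim that every active period meets $Y$. Suppose that a period starts at $t_1\notin Y$, with a maximal rushing interval $[t_1,t_2)$. Its first job $j$ was released after the previous period ended, and $d_j\le t_2$ by Lemma 2. The cover contains a point of $[r_j,d_j]$. The processor was asleep on $[r_j,t_1)$, so this point lies in $[t_1,t_2]$ and belongs to the period.

Each component of $Y$ lies within one period, and all idle time lies in $Y$. Thus wake-ups and idling together cost no more than the cover. Work outside $R$ costs $\kappa$ per unit. By Lemma 3,
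$$\mathbb E\,{\rm ALG}\le c'(n_o+|O|)+\int_O\psi(s_o).$$
By (6) and the hypotheses, $\psi(s)\le cs^\alpha+c-c'$. Hence $\mathbb E\,{\rm ALG}\le c\cdot{\rm OPT}$. $\Box$

*Proof of the upper bound in Theorem 2.* Apply Lemmas 8 and 9 with $c'=c_0$. For small $\varepsilon$ we have $\alpha^\alpha\le c_0$, so we may take
$$c=c_0+(\alpha^\alpha/c_0)^{1/\varepsilon}=c_0+(e+o(1))\,c_0^{-1/\varepsilon}.\qquad\Box$$

For every $\alpha>1$, Lemma 9 also allows $c=\max\{c'+1,\alpha^\alpha\}$. With $c'=2$ and $c'=c_0$, this gives the two further bounds stated in Section 1.1.

## 4 Conclusion

As $\alpha\to1$, the constant 4 in the guarantees of SOA and SqOA can be lowered to $2+(1+o(1))\,\varepsilon2^{-1/\varepsilon}/(2e)$, and no deterministic algorithm does better. Neither ski-rental bound is attainable for any $\alpha>1$.

Two gaps remain in our results. Our bounds on the randomized excess agree in the exponent, but differ by a factor of order $\varepsilon^{-2}$. Also, our bounds are sharp only in the limit. For a fixed exponent such as $\alpha=2$, the lower bound 2.0028 is not optimized, and we do not determine the exact ratio.

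## References

1. N. Bansal, H.-L. Chan, D. Katz and K. Pruhs. Improved bounds for speed scaling in devices obeying the cube-root rule. *Theory of Computing* 8, 209–229, 2012.
2. N. Bansal, T. Kimbrel and K. Pruhs. Speed scaling to manage energy and temperature. *Journal of the ACM* 54(1), 2007.
3. N. Buchbinder and J. Naor. The design of competitive online algorithms via a primal-dual approach. *Foundations and Trends in Theoretical Computer Science* 3, 2009.
4. J.-J. Chen, M.-J. Kao, D. T. Lee, I. Rutter and D. Wagner. Online dynamic power management with hard real-time guarantees. *STACS*, 226–238, 2014. See also arXiv:1304.1590.
5. X. Han, T.-W. Lam, L.-K. Lee, I. K. K. To and P. W. H. Wong. Deadline scheduling and power management for speed bounded processors. *Theoretical Computer Science* 411, 2010.
6. S. Irani, S. Shukla and R. Gupta. Algorithms for power savings. *ACM Transactions on Algorithms* 3(4), 2007.
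7. A. R. Karlin, M. S. Manasse, L. A. McGeoch and S. Owicki. Competitive randomized algorithms for nonuniform problems. *Algorithmica* 11, 1994.
8. A. R. Karlin, M. S. Manasse, L. Rudolph and D. D. Sleator. Competitive snoopy caching. *Algorithmica* 3, 1988.
9. G. Kumar and S. Shannigrahi. New online algorithm for dynamic speed scaling with sleep state. arXiv:1303.0377, 2013.
10. Y.-C. Liang, K. Iwama and C.-S. Liao. Improving the bounds of the online dynamic power management problem. arXiv:2209.12021, 2022.
11. F. Yao, A. Demers and S. Shenker. A scheduling model for reduced CPU energy. *FOCS*, 374–382, 1995.
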